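# A Sharp Yield–Stability Law for Size-Structured Harvesting with Growth Feedback and Abundant Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the maximum stationary yield of a size-structured transport equation with scalar feedback can be collected at a linearly stable equilibrium. Harvesting is constant in time with no prescribed effort cap, the feedback weight is positive, and recruits have zero price. Suppose that crowding slows growth at the recruitment size. Then, at each feedback level and for all large recruitment fluxes, a three-window policy achieves any prescribed recovery rate $\omega\ge0$. Up to an arbitrarily small loss, it retains the fraction $1/(1+e^{\omega t_\sharp})$ of the maximum yield at that level, where $t_\sharp$ is the sweep-out time. This fraction is sharp. In particular, stability costs at most half of the yield and can cost nearly half.

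If high feedback levels are excluded or unproductive, the best stable yield converges, as recruitment tends to infinity, to the value of an extremal problem for zero-free Laplace transforms. If also the optimal level and harvest age are unique, and a cohort exerts more crowding at harvest than at recruitment, then all nearly optimal equilibria are unstable for large recruitment. When the feedback acts on mortality alone, no positive fraction of the yield is guaranteed.

## 1 Introduction

Consider a population with density $x(t,l)$ on a size interval $\Omega=[l_0,l_m]\subset(0,\infty)$. It receives a constant flux $p$ of recruits and is harvested at a rate $u(l)$:

$$
\partial_tx+\partial_l\big(g(E,l)x\big)=-\big(\mu(E,l)+u(l)\big)x,\qquad g(E,l_0)x(t,l_0)=p,\qquad E(t)=\int_\Omega\chi x\,dl. \tag{1.1}
$$

Yu and Wang [1] describe the equilibria of (1.1) by a closure equation $E=\Phi(E)$ and their spectrum by a characteristic equation $\mathcal E(\lambda)=1$. They prove that $\mathcal E(0)=\Phi'(E)=B(0)$, where $B$ is the loop gain of the harvesting adjoint. This ties optimal harvesting to the spectrum at the single point $\lambda=0$. We ask about the remaining roots: *how much yield must be given up to keep all of them in the left half-plane?*

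The conflict between yield and stability comes from the feedback in the velocity. An individual survives a harvest window with probability $\exp(-\int u/g\,dl)$, which depends on $E$. If a narrow window at $l_0$ lets through the fraction $e^{-L}$, the logarithmic sensitivity of this fraction to $E$ is $-\alpha_0L$, where

$$
\alpha_0=-\partial_E\log g(E,l_0).
$$

To keep the stock productive as $p$ grows, the harvester must thin it with $L\approx\log p$. A constant harvest thus closes a loop of gain $\alpha_0\log p$. This loop can destabilize the optimum, but it can also be used to stabilize the population.

Assume that $\alpha_0>0$, $\chi>0$, and recruits have zero price, and allow any bounded policy $u\ge0$. Let $y(E)$ be the supremum of the stationary yields at level $E$, and let $t_\sharp$ be the time needed to grow from $l_0$ to $l_m$. We prove that, for large $p$, all roots can be placed in $\Re\lambda<-\omega$ while the yield falls short of

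$$
\frac{y(E)}{1+e^{\omega t_\sharp}} \tag{1.2}
$$

by an arbitrarily small amount at most. No smallness or monotonicity is imposed on the rest of the feedback. No larger factor holds for all models, even if the harvester may choose $p$. We also find the exact limit of the best stable yield at each level as $p\to\infty$, and we show that no universal factor exists when $g$ is independent of $E$.

Section 2 discusses earlier work, and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 concludes, and the appendix proves an approximation lemma for zero-free Laplace transforms.

## 2 Literature Review

Closure and characteristic equations are standard tools for structured populations [2, 3]. The passage from linear to nonlinear stability under variable growth is examined in [4]. For (1.1), the paper [1] identifies the linearized growth bound with the largest real part of a root of $\mathcal E=1$. It also gives a sufficient condition for stability, which forces $|\Phi'|<1$. The related papers [5, 6] study switching functions and harvest windows, and [6] proves that an optimal stationary policy exists on a branch where $1-\Phi'$ stays away from zero. That hypothesis excludes only the root $\lambda=0$.

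In age-class models, the maximum sustainable yield is classically attained by harvesting at most two classes [7, 8]. Proposition 4.3 is a continuous analogue, and we claim no novelty for it. It is also well known that harvesting can slow recovery [9] and that size-selective harvesting can promote cycles [10]. Trade-offs between yield and resilience have been computed in predator–prey and stage-structured models [11, 12]. We know of no earlier bound on the best stable yield that is uniform over the vital rates.

We borrow several ideas. The closest is the "50% free-space rule" of Roughgarden, Iwasa and Baxter [13]: an open population with space-limited settlement is stable if more than half of the space is free. The low-frequency part of the proof of Theorem 4.4 uses the same domination argument. Model (1.1) has no free space, so the harvest has to create a substitute for it. We also use the principle that high gain drives closed-loop roots toward open-loop zeros (see [14] for infinite-dimensional systems), inner–outer factorization [15], and subordination of Bernstein functions [16].

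The paper makes three contributions, under the assumptions of Section 3. The first is the bound (1.2) and its sharpness. The second is an exact formula for the best stable yield under abundant recruitment, with a criterion for the optimum to be unstable. The third is that mortality feedback alone admits no such bound.

## 3 Model

### 3.1 Standing assumptions

**Assumption 3.1 (Coefficients and price).** The rates satisfy $g\in C^2([0,\infty)\times\Omega)$, $g>0$, and $\mu\in C^1([0,\infty)\times\Omega)$, $\mu\ge0$. The weight $\chi\in C^1(\Omega)$ is positive. The price $\pi\in C^1(\Omega)$ is nonnegative, not identically zero, and $\pi(l_0)=0$.

This assumption is always in force. The next one is invoked where it is needed.

**Assumption 3.2 (Growth feedback at recruitment).** $\partial_Eg(E,l_0)<0$ for all $E>0$.

Equivalently, the boundary coefficient $a_0$ of [1] is negative. We put $\alpha:=-\partial_Eg/g$ and $\alpha_0:=\alpha(E,l_0)$.

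### 3.2 Equilibria and stability

An *equilibrium* is a triple $(E,p,u)$ with $E,p>0$ and $u\in L^\infty_+(\Omega)$ such that

$$
E=\Phi(E):=\int_\Omega\chi x\,dl,\qquad x(l):=\frac p{g(E,l)}\exp\Big[-\int_{l_0}^l\frac{\mu(E,\xi)+u(\xi)}{g(E,\xi)}\,d\xi\Big].
$$

Its *yield* is $Y:=\int_\Omega\pi ux\,dl$. A policy has *$m$ windows* if it is a positive constant on $m$ disjoint intervals and zero elsewhere.

As in [1], the characteristic function is $\mathcal E(\lambda):=\int_\Omega\chi\varphi\,dl$, where

$$
(g\varphi)'+(\lambda+\mu+u)\varphi=-(x\,\partial_Eg)'-x\,\partial_E\mu,\qquad (g\varphi)(l_0)=-(x\,\partial_Eg)(l_0). \tag{3.1}
$$

For $\lambda=0$ the solution is $\partial_Ex$, so $\mathcal E(0)=\Phi'(E)$. Set

$$
\omega_0:=\sup\{\Re\lambda:\mathcal E(\lambda)=1\},\qquad H_\omega:=\{\Re\lambda\ge-\omega\}.
$$

The equilibrium is *stable* if $\omega_0<0$ and *unstable* if $\omega_0>0$. Stability always has this linear meaning.

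### 3.3 Age variable and load profiles

Fix $E$. The age at size $l$ and the sweep-out time are

$$
a=\tau_E(l):=\int_{l_0}^l\frac{d\xi}{g(E,\xi)},\qquad T=t_\sharp(E):=\tau_E(l_m).
$$

We use $\tau_E$ to identify functions and measures on $\Omega$ with those on $[0,T]$. A dot denotes $d/da$, and $\widehat m(\lambda):=\int e^{-\lambda a}m(da)$. With $U(da):=u\,da$, define

$$
k(a):=\chi(a)e^{-\int_0^a\mu},\qquad w(a):=p\,k(a)e^{-U([0,a])},\qquad \rho_E:=\frac{g\pi'-\mu\pi}{\chi}. \tag{3.2}
$$

Here $k$ is the crowding load of an unharvested cohort per recruit, and $w\,da=\chi x\,dl$. The closure equation reads $\int_0^Tw\,da=E$. The flux $w/\chi$ decays in age at the rate $\mu+u$, so integration by parts gives

$$
Y=\int_0^T\rho_Ew\,da-\frac{\pi(l_m)}{\chi(l_m)}\,w(T). \tag{3.3}
$$

Note that $\rho_E(l_0)\ge0$, because $\pi\ge0=\pi(l_0)$.

### 3.4 Extremal problems

Let $\mathcal P_E$ be the convex set of probability measures

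$$
\nu=c\,\delta_0+kS\,da,\qquad c\ge0,\quad S\ge0\text{ nonincreasing on }(0,T).
$$

Each of them is a mixture of $\nu_{E,0}:=\delta_0$ and the measures $\nu_{E,b}:=k\mathbf 1_{[0,b]}\,da/\int_0^bk$, $0<b\le T$. Since $\rho_Ek$ is the derivative of $\pi e^{-\int_0^a\mu}$,

$$
y(E):=E\sup_{\nu\in\mathcal P_E}\int\rho_E\,d\nu=E\sup_{0<b\le T}\frac{\pi(b)e^{-\int_0^b\mu}}{\int_0^bk}. \tag{3.4}
$$

For $\omega\ge0$, set

$$
y_\omega(E):=E\sup\Big\{\int\rho_E\,d\nu:\ \nu\in\mathcal P_E,\ \ \widehat\nu(\lambda)\ne0\text{ for }\Re\lambda>-\omega\Big\}. \tag{3.5}
$$

The measure $\delta_0$ is admissible in (3.5), so $y_\omega\ge0$.

**Assumption 3.3 (Permitted levels).** The set $I\subset(0,\infty)$ is nonempty and relatively closed. If it is unbounded, then $y(E)\to0$ as $E\to\infty$ in $I$.

One may take a single level, or $I=(0,\bar E]$. One may take $I=(0,\infty)$ if, for instance, $E\max_lg(E,l)\to0$. We write $\bar Y:=\sup_Iy$ and $\bar Y_\omega:=\sup_Iy_\omega$.

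## 4 Main Results

### 4.1 Impulsive policies and the maximum yield

**Lemma 4.1 (Age form of the characteristic function).** *Let $f:=\dot\alpha-\alpha\mu-\partial_E\mu$ and $W_\lambda(s):=\int_s^Tw(a)e^{-\lambda(a-s)}da$. Then*

$$
\mathcal E(\lambda)=\alpha_0W_\lambda(0)+\int_0^Tf\,W_\lambda\,ds-\int_{[0,T]}\alpha\,W_\lambda\,dU. \tag{4.1}
$$

Formulas (3.2), (3.3) and (4.1) make sense for any finite measure $U\ge0$ on $[0,T]$. If $\int w=E$, we call $(E,p,U)$ an *impulsive equilibrium* and define $Y$ and $\mathcal E$ by these formulas. By the Riemann–Lebesgue lemma, $\mathcal E\to0$ at infinity in each $H_\omega$. Hence $\omega_0<-\omega$ exactly when $\mathcal E\ne1$ on $H_\omega$.

**Lemma 4.2 (Realization).** *Let $(E,p,U)$ be an impulsive equilibrium with $U([0,T))>0$. There are equilibria $(E,p,u_n)$ with yields $Y_n\to Y$ and the following property: if $\mathcal E\ne1$ on $H_\omega$, then they have $\omega_0<-\omega$ for large $n$. The $u_n$ may be taken Lipschitz. If $U$ consists of $m$ atoms, they may instead be taken with $m$ windows.*

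**Proposition 4.3 (Maximum yield).** *Every equilibrium at level $E$ has $Y\le y(E)$. For every $\varepsilon>0$ and all large $p$, some two-window equilibrium $(E,p,u)$ has $Y>y(E)-\varepsilon$.*

### 4.2 The guaranteed stable yield

**Theorem 4.4 (Three-window stabilization).** *Let Assumption 3.2 hold, and let $E>0$, $\omega\ge0$, $\varepsilon>0$. For all sufficiently large $p$ there is an equilibrium $(E,p,u)$ with*

$$
\omega_0<-\omega,\qquad Y\ge\frac{y(E)}{1+e^{\omega t_\sharp(E)}}-\varepsilon .
$$

*The policy may be taken with three windows, or Lipschitz. In particular, the supremum of the yields of stable equilibria is at least half the supremum over all equilibria.*

The first window thins the recruits and the third takes the crop. The second closes a short, crowded nursery stage whose load responds to $E$ almost without delay.

### 4.3 The limit of abundant recruitment

**Lemma 4.5 (High-gain limit).** *Let $(E_n,p_n,u_n)$ be equilibria with $p_n\to\infty$ and $E_n\to E>0$. Along a subsequence, $\nu_n:=\chi x_n\,dl/E_n$ converges weakly to some $\nu=c\delta_0+kS\,da\in\mathcal P_E$, and*

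$$
\frac{1-\mathcal E_n}{\log p_n}\longrightarrow\alpha_0E\,\widehat{\nu'}\quad\text{locally uniformly on }\mathbb C,
$$

*where $\nu'=c'\delta_0+kS\,da$ for some $c'\in[0,c]$.*

**Theorem 4.6 (Best stable yield).** *Let Assumptions 3.2 and 3.3 hold, and let $\omega\ge0$. Let $Y_\omega(p)$ be the supremum of the yields of equilibria with recruitment $p$, level $E\in I$ and $\omega_0<-\omega$. Then*

$$
\lim_{p\to\infty}Y_\omega(p)=\bar Y_\omega .
$$

*The limit is the same under the constraint $\omega_0\le-\omega$.*

Problem (3.5) contains no derivative with respect to $E$. At a given level, the limiting loss is therefore the same for weak and for strong growth feedback.

**Theorem 4.7 (Instability near the optimum).** *Let Assumptions 3.2 and 3.3 hold. Suppose that $E\int\rho_E\,d\nu_{E,b}$ has a unique maximizer $(E^\circ,b^\circ)$ over $E\in I$ and $0\le b\le t_\sharp(E)$, and that $k(b^\circ)>k(0)$ at level $E^\circ$. Then for every $N$ there are $\varepsilon,p_0>0$ such that every equilibrium with*

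$$
E\in I,\qquad p\ge p_0,\qquad Y\ge\bar Y-\varepsilon
$$

*has $1-\Phi'(E)\ge N$ and at least $N$ characteristic roots in $\Re\lambda>0$. In particular, $\bar Y_0<\bar Y$.*

Under these hypotheses a large closure margin coexists with many unstable modes. By Proposition 4.3, the conclusion applies to any yield maximizer under a cap $u\le u_{\max}$, once $p$ is large and $u_{\max}$ is large depending on $p$.

### 4.4 Sharpness

The upper bounds use a standard property of outer functions.

**Lemma 4.8 (Reflection inequality).** *Let $m\ge0$ be a finite measure on $[0,T]$ with $0\in\operatorname{supp}m$ and $\widehat m\ne0$ on $\Re z>0$. Then $|e^{-zT}\widehat m(-z)|\le|\widehat m(z)|$ for $\Re z>0$.*

Put $r_\vartheta(s):=(e^{2\vartheta s}-1)/(e^{2\vartheta}-1)$ for $\vartheta>0$, and $r_0(s):=s$.

**Proposition 4.9 (A solvable family).** *Let $j,\vartheta\ge0$ and*

$$
g=e^{-E},\qquad\mu=0,\qquad\chi=l^j,\qquad\pi'(l)=l^j\,r_\vartheta\Big(\frac{l-l_0}{l_m-l_0}\Big).
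$$

*Then $y(E)=m_jEe^{-E}$, where $m_j:=\pi(l_m)/\int_\Omega\chi\,dl\to1$ as $j\to\infty$. If $\omega t_\sharp(E)=\vartheta$, then*

$$
y_\omega(E)=\frac{Ee^{-E}}{1+e^\vartheta}.
$$

**Theorem 4.10 (Sharpness with free recruitment).** *Let $\vartheta\ge0$ and $\varepsilon>0$. Put $I=(0,\infty)$ if $\vartheta=0$, and $I=\{1\}$ otherwise. There is a model satisfying Assumptions 3.1–3.3 in which every equilibrium with $E\in I$ and $\omega_0t_\sharp\le-\vartheta$ satisfies, whatever $p$ and $u$,*

$$
Y\le\Big(\frac1{1+e^\vartheta}+\varepsilon\Big)\bar Y .
$$

### 4.5 Feedback through mortality alone

**Theorem 4.11 (No guaranteed fraction).** *For every $\varepsilon>0$ there is a model with $g\equiv1$ and $\partial_E\mu\ge0$, satisfying Assumptions 3.1 and 3.3 with $I=(0,\infty)$, in which every equilibrium with $\omega_0\le0$ has $Y\le\varepsilon\bar Y$.*

## 5 Proofs

### 5.1 Proofs for impulsive policies

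*Proof of Lemma 4.1.* Substitute $\varphi=xv$ in (3.1), and use $(gx)'=-(\mu+u)x$ and $x\,\partial_Eg=-\alpha gx$. After division by $x$,

$$
\dot v+\lambda v=f-\alpha u,\qquad v(0)=\alpha_0 .
$$

Thus $v(a)=\alpha_0e^{-\lambda a}+\int_0^a(f-\alpha u)(s)e^{-\lambda(a-s)}ds$. Insert this into $\mathcal E=\int_0^Twv\,da$ and exchange the integrals. ∎

*Proof of Lemma 4.2.* Choose policies $\tilde u_n$ of the required type with $\tilde u_n\,da\rightharpoonup U$ on $[0,T]$. The continuous functions $t\mapsto\int_0^Tpk\exp(-t\int_0^a\tilde u_n)\,da$ converge pointwise to $\int_0^Tpke^{-tU([0,a])}da$. This limit is strictly decreasing in $t$ and equals $E$ at $t=1$. Hence there are $t_n\to1$ such that $u_n:=t_n\tilde u_n$ satisfies the closure equation for large $n$. Then $w_n\to w$ in $L^1$ and $w_n(T)\to w(T)$, so $Y_n\to Y$.

Extend $w$ by zero, so that $W_\lambda(s)=\int_0^Tw(s+t)e^{-\lambda t}dt$. Replacing $w$ by $w_n$ changes this by $o(1)$, uniformly in $s$ and $\lambda\in H_\omega$. Translation is continuous in $L^1$, so the family $\{W_\lambda\}_{\lambda\in H_\omega}$ is bounded and equicontinuous. Weak convergence of measures is uniform on such a family. Therefore $\mathcal E_n\to\mathcal E$ uniformly on $H_\omega$. If $\mathcal E\ne1$ there, then $\inf_{H_\omega}|1-\mathcal E|>0$, and the claim follows. ∎

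*Proof of Proposition 4.3.* The upper bound follows from (3.3), because $w\,da/E\in\mathcal P_E$.

Choose $b\in(0,T)$ with $E\int\rho_E\,d\nu_{E,b}>y(E)-\varepsilon$. Take $U=\Lambda\delta_b$, determine $p^*$ from the closure equation, and denote the profile and yield by $w^*$ and $Y^*$. As $\Lambda\to\infty$, we have $w^*da\rightharpoonup E\nu_{E,b}$ and $w^*(T)\to0$. So $Y^*>y(E)-\varepsilon$ for large $\Lambda$. For $p>p^*$, adding the atom $\log(p/p^*)\,\delta_0$ gives the same profile. Now apply Lemma 4.2. ∎

### 5.2 Proof of the guaranteed stable yield

*Proof of Theorem 4.4.* Fix $b,\Lambda,p^*,w^*$ as in the preceding proof, with $Y^*$ close to $y(E)$. Fix $0<\theta<1/(1+e^{\omega T})$.

*Construction.* For large $L$, put $h:=L^{-3}$ and

$$
w:=Mk\ \text{ on }[0,h),\qquad w:=\theta w^*\ \text{ on }[h,T],
$$

where $M$ is determined by $\int w=E$. The nursery load $c_L:=\int_0^hw$ tends to $(1-\theta)E$, so $M$ has order $L^3$. This is the profile of the impulsive equilibrium

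$$
p=Me^L,\qquad U=L\delta_0+L'\delta_h+\Lambda\delta_b,\qquad L':=\log\frac M{\theta p^*}=O(\log L).
$$

The flux $p$ is continuous in $L$ and tends to infinity, so it takes all large values. By (3.3),

$$
Y\longrightarrow(1-\theta)E\rho_E(l_0)+\theta Y^*\ge\theta Y^* .
$$

By Lemma 4.2, it suffices to show that $\mathcal E\ne1$ on $H_\omega$ for large $L$.

*Decomposition.* All estimates below are uniform in $\lambda\in H_\omega$. Splitting $w$ at $a=h$ gives $W_\lambda=W^1_\lambda+W^2_\lambda$. The nursery part $W_\lambda^1$ is bounded and vanishes for $s\ge h$. Since $w=(c_L/h)(1+O(h))$ on $[0,h)$,

$$
W^1_\lambda(0)=c_L\phi(\zeta)+O(h),\qquad\zeta:=h\lambda,\qquad\phi(\zeta):=\frac{1-e^{-\zeta}}\zeta .
$$

Since $w^*$ has bounded variation, $|W_\lambda^2|\le\min\{\theta Ee^{\omega T},C/|\lambda|\}$. With $A:=\alpha_0(L-1)c_L$, formula (4.1) becomes

$$
\begin{gathered}
1-\mathcal E(\lambda)=1+A\phi(\zeta)+R(\lambda)+O(L^{-2}),\\
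|R(\lambda)|\le\big(\alpha_0L+O(\log L)\big)\min\{\theta Ee^{\omega T},\,C/|\lambda|\}.
\end{gathered} \tag{5.1}
$$

*Low frequencies.* We have $\phi(0)=1$ and $1-\theta>\theta e^{\omega T}$. So there are $\eta,\eta'>0$ with $(1-\theta)|\phi(\zeta)|\ge\theta e^{\omega T}+\eta'$ for $|\zeta|\le\eta$. For these $\zeta$, (5.1) gives

$$
|1-\mathcal E(\lambda)|\ge\alpha_0EL\,(\eta'-o(1))>0 .
$$

*High frequencies.* Let $|\zeta|\ge\eta$. Then $R=O(Lh)=O(L^{-2})$. Since $\Re\zeta\ge-\omega h$ and $A^2h\to0$, for large $L$ we have

$$
|A+\zeta|^2-|Ae^{-\zeta}|^2\ge|\zeta|^2-O(A^2h)\ge\tfrac12|\zeta|^2,\qquad |A+\zeta|+|Ae^{-\zeta}|\le3A+|\zeta| .
$$

Therefore

$$
|1+A\phi(\zeta)|=\frac{|A+\zeta-Ae^{-\zeta}|}{|\zeta|}\ge\frac{|\zeta|}{2(3A+|\zeta|)}\ge\frac\eta{2(3A+\eta)} .
$$

This bound has order $L^{-1}$, so it dominates the other terms in (5.1). Hence $\mathcal E\neq1$ on $H_\omega$. The yield bound follows by taking $\theta$ close to $1/(1+e^{\omega T})$. ∎

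### 5.3 Proofs for abundant recruitment

*Proof of Lemma 4.5.* We work in the size variable. Put

$$
L_n:=\log p_n,\qquad U_n(l):=\int_{l_0}^l\frac{u_n(\xi)}{g(E_n,\xi)}\,d\xi,\qquad S_n:=\frac{p_ne^{-U_n}}{E_n}.
$$

Then $\nu_n=K_nS_n\,dl$, where $K_n$ is $k/g$ at level $E_n$. These functions converge uniformly to a positive limit. As $S_n$ is nonincreasing and $\nu_n$ has mass one, $S_n(l)\le C/(l-l_0)$. Helly's theorem gives a subsequence with $S_n\to S$ pointwise on $(l_0,l_m]$. The remaining mass collects at $l_0$, so $\nu_n\rightharpoonup\nu\in\mathcal P_E$.

Let $\nu_n':=(U_n/L_n)\nu_n\ge0$. The density of $\nu_n'-\nu_n$ is

$$
-L_n^{-1}K_nS_n\log(E_nS_n).
$$

It is at most $C/L_n$ everywhere, because $-s\log s\le1/e$. It tends to zero uniformly away from $l_0$. Along a further subsequence, $\nu_n'\rightharpoonup\nu'$, where $0\le\nu'\le\nu$ and $\nu'=\nu$ on $(l_0,l_m]$. Thus $\nu'$ has the stated form.

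The measure $M_n(ds,dl):=L_n^{-1}\mathbf 1_{\{s\le l\}}\,dU_n(s)\,\nu_n(dl)$ has second marginal $\nu_n'$. For $l_1>l_0$,

$$
M_n(\{s\ge l_1\})=\frac1{L_n}\int_{l_1}^{l_m}K_n(l)S_n(l)\log\frac{S_n(l_1)}{S_n(l)}\,dl\le\frac{CS_n(l_1)}{L_n}\longrightarrow0 .
$$

Hence $M_n\rightharpoonup\delta_{l_0}\otimes\nu'$. The first two terms of (4.1) are locally bounded in $\lambda$, uniformly in $n$. It follows that

$$
\frac{1-\mathcal E_n(\lambda)}{L_n}=E_n\iint\alpha(E_n,s)\,e^{-\lambda(\tau_{E_n}(l)-\tau_{E_n}(s))}\,dM_n+O(L_n^{-1})\longrightarrow\alpha_0E\,\widehat{\nu'}(\lambda)
$$

locally uniformly. ∎

*Proof of Theorem 4.6. Upper bound.* Take equilibria with $p_n\to\infty$, $E_n\in I$, $\omega_0\le-\omega$ and $Y_n\to Y_\infty>0$. We have $Y_n\le y(E_n)$, and $y(E)=O(E)$ as $E\to0$. By Assumption 3.3, a subsequence of $E_n$ converges to some $E\in I$. Lemma 4.5 and (3.3) give

$$
Y_\infty\le E\int\rho_E\,d\nu. \tag{5.2}
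$$

Since $\alpha_0>0$, Hurwitz's theorem shows that either $\nu'=0$ or $\widehat{\nu'}$ has no zero in $\Re\lambda>-\omega$. So $\nu=(c-c')\delta_0+\nu'$ is a convex combination of measures admissible in (3.5). Therefore $Y_\infty\le y_\omega(E)\le\bar Y_\omega$.

*Lower bound.* Let $E\in I$ and let $\nu$ be admissible in (3.5). Lemma A.1 and a normalization give profiles $w=kS$, with $S\in C^1$ positive and nonincreasing, such that

$$
\int w=E,\qquad\widehat w\ne0\ \text{ on }H_\omega,\qquad w(T)e^{\omega T}<w(0),
$$

and with yield (3.3) arbitrarily close to $E\int\rho_E\,d\nu$. Fix such a profile. It belongs to the equilibrium $(E,S(0),-\dot S/S)$, whose characteristic function we call $\mathcal E^\circ$. By (4.1) and integration by parts in $W_\lambda$, we have $|\mathcal E^\circ(\lambda)|\le C/(1+|\lambda|)$ on $H_\omega$.

For $p>S(0)$, add the atom $L\delta_0$ with $L=\log(p/S(0))$. The profile and the yield do not change, and

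$$
1-\mathcal E=1-\mathcal E^\circ+\alpha_0L\,\widehat w .
$$

At infinity in $H_\omega$ we have $\lambda\widehat w(\lambda)=w(0)-w(T)e^{-\lambda T}+o(1)$. So there are $\eta,R>0$ with $\Re(\lambda\widehat w)\ge\eta$ for $\lambda\in H_\omega$, $|\lambda|\ge R$. For these $\lambda$ and large $L$,

$$
\Re\big[\lambda(1-\mathcal E(\lambda))\big]\ge-\omega-C+\alpha_0L\eta>0 .
$$

On the compact set $H_\omega\cap\{|\lambda|\le R\}$, the modulus $|\widehat w|$ has a positive minimum, so $1-\mathcal E\ne0$ there too for large $L$. Lemma 4.2 now gives $\liminf_{p\to\infty}Y_\omega(p)\ge E\int\rho_E\,d\nu$. ∎

*Proof of Theorem 4.7.* If the claim fails, it fails along equilibria with $p_n\to\infty$ and $Y_n\to\bar Y>0$. As in (5.2), a subsequential limit $(E,\nu)$ satisfies $E\int\rho_E\,d\nu\ge\bar Y$. Since $\nu$ is a mixture of the $\nu_{E,b}$, uniqueness of the maximizer forces $E=E^\circ$ and $\nu=\nu_{E,b}$ with $b=b^\circ$. The hypothesis on $k$ implies $b>0$. Thus $\nu$ has no atom, and $\nu'=\nu$.

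At $\lambda=0$, Lemma 4.5 gives $1-\Phi_n'(E_n)\sim\alpha_0E\log p_n\to\infty$. Moreover, $\lambda\widehat\nu(\lambda)$ is a positive multiple of

$$
k(0)-k(b)e^{-\lambda b}+\int_0^b\dot k\,e^{-\lambda a}da .
$$

The zeros of $k(0)-k(b)e^{-\lambda b}$ form an arithmetic progression on the line $\Re\lambda=b^{-1}\log(k(b)/k(0))>0$. The integral tends to zero at infinity in $H_0$. By Rouché's theorem, $\widehat\nu$ has infinitely many zeros in $\Re\lambda>0$. By Hurwitz's theorem, $1-\mathcal E_n$ eventually has at least $N$ zeros there, a contradiction. The inequality $\bar Y_0<\bar Y$ follows from Theorem 4.6. ∎

### 5.4 Proofs of sharpness

*Proof of Lemma 4.8.* We use the canonical factorization [15, Chapter II]. A bounded holomorphic function $F\not\equiv0$ on $\Re z>0$ is the product of an outer function, a Blaschke product, a factor $e^{-\tau z}$ with $\tau\ge0$, and a singular inner function whose measure lies on the imaginary axis. The last factor is absent if $F$ extends holomorphically across the axis. Furthermore, $\log|F|$ is at most the Poisson integral of its boundary values, with equality if $F$ is outer.

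The function $\widehat m$ is entire and has no zero in $\Re z>0$. For real $z>0$ and every $\epsilon>0$ we have $\widehat m(z)\ge e^{-\epsilon z}m([0,\epsilon])$, so $\tau=0$. Thus $\widehat m$ is outer. The function $e^{-zT}\widehat m(-z)$ is bounded on the half-plane and has the same modulus on the axis. The inequality follows. ∎

*Proof of Proposition 4.9.* Here $k=\chi$ and $\rho_E=e^{-E}r_\vartheta(a/T)$. As $r_\vartheta$ increases, the supremum in (3.4) is attained at $b=T$, which gives $y(E)$. The normalized weights $l^j\,dl$ concentrate at $l_m$, so $m_j\to1$.

Let $\nu$ be admissible in (3.5). If $\omega>0$, apply Lemma 4.8 to $e^{\omega a}\nu$ at $z=\omega$. This gives $\int e^{2\omega a}d\nu\le e^\vartheta$, and hence

$$
\int r_\vartheta(a/T)\,d\nu\le\frac{e^\vartheta-1}{e^{2\vartheta}-1}=\frac1{1+e^\vartheta}.
$$

If $\omega=0$, the lemma gives $\int e^{-z(T-a)}d\nu\le\int e^{-za}d\nu$ for $z>0$. Differentiation at $z=0$ yields $\int a\,d\nu\le T/2$, which is the same bound.

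In both cases equality holds for $\nu$ proportional to $e^{-\omega a}da$. This measure lies in $\mathcal P_E$ because $k$ is nondecreasing, and all zeros of its transform lie on $\Re\lambda=-\omega$. ∎

*Proof of Theorem 4.10.* Take the model of Proposition 4.9 as a base model, and put $\omega:=\vartheta/t_\sharp(1)$. Then $\bar Y=y(1)=m_j/e$ and $\bar Y_\omega=\bar Y/(m_j(1+e^\vartheta))$. Fix $j$ so large that

$$
\bar Y_\omega<\Big(\frac1{1+e^\vartheta}+\varepsilon\Big)\bar Y. \tag{5.3}
$$

Define model $n$ by adding a smooth mortality $\mu_n(l)\ge0$ with $\int\mu_n\,dl=n$, supported in $[l_0,l_0+h_n]$, where $h_n:=e^{-n^2}$.

An equilibrium $(E,p,u)$ of model $n$ gives the equilibrium $(E,p,u+\mu_n)$ of the base model. The latter has the same characteristic function and at least the same yield. By Proposition 4.3, $y^{(n)}\le y$, so model $n$ satisfies Assumption 3.3. Taking $E=1$ and $b=T$ in (3.4) gives

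$$
y^{(n)}(1)\ge\frac{\pi(l_m)e^{-en}}{e^{-en}\int_0^T\chi\,da+Ch_n}\longrightarrow y(1).
$$

Hence $\bar Y^{(n)}\to\bar Y$.

In model $n$ the price is $O(h_n)$ on $[l_0,l_0+h_n]$, and the flux beyond this interval is at most $pe^{-n}$. So every equilibrium has $Y\le Cp(h_n+e^{-n})$.

Suppose that every model $n$ had an equilibrium violating the assertion. Their yields would be bounded away from zero, so $p_n\to\infty$. Theorem 4.6 for the base model would then give $\limsup Y_n\le\bar Y_\omega$, contradicting (5.3). ∎

### 5.5 Proof for mortality feedback

*Proof of Theorem 4.11. Step 1: a sensitivity profile with many zeros.* Fix a nonzero $\beta_0\in C_c^\infty((1,2))$ with $0\le\beta_0\le1$. For $N\ge1$, let $\beta:=\sum_d\beta_0(\cdot-d)$, where $d$ runs over the integers in $[0,4^N)$ whose base-4 digits lie in $\{0,1,3\}$. Then $0\le\beta\le1$, $\operatorname{supp}\beta\subset(1,4^N+1)$, and

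$$
\widehat\beta(z)=\widehat\beta_0(z)\prod_{i=0}^{N-1}P(e^{-4^iz}),\qquad P(\zeta):=1+\zeta+\zeta^3 .
$$

Since $P(-1)<0<P(-1/e)$, the polynomial has a root $-e^{-\xi}$ with $0<\xi<1$. For each $i$, choose $4^i$ solutions of $e^{-4^iz}=-e^{-\xi}$ with $|\Im z|\le4$. They have real part $4^{-i}\xi$ and satisfy

$$
\Big|\frac{1-z}{1+\bar z}\Big|^2=1-\frac{4\Re z}{|1+z|^2}\le1-\frac{4^{-i}\xi}5 .
$$

The resulting finite set $Z$ of zeros of $\widehat\beta$ therefore obeys

$$
\prod_{z\in Z}\Big|\frac{1-z}{1+\bar z}\Big|\le e^{-N\xi/10}. \tag{5.4}
$$

Put $\varepsilon_N:=2e^{-N\xi/10}/\widehat\beta_0(1)$.

*Step 2: the model.* Let $\Omega=[1,2]$ and $g\equiv1$, so that $a=l-1$ and $T=1$. For $j>0$ and $h>0$ with $h(4^N+1)<1/2$, set

$$
\mu=\frac Eh\,\beta\Big(\frac ah\Big),\qquad\chi=e^{ja},\qquad\dot\pi=\chi\cdot\Big(1-\frac{1-a}h\Big)_+ .
$$

Then $\mu\pi\equiv0$, so $\rho_E=(1-(1-a)/h)_+\le e^{-(1-a)/h}$. For $E>0$ and a probability measure $\nu$ on $[0,1]$, define

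$$
\begin{aligned}
F(z)&:=\frac1{1+E}\Big[1+E\int\!\!\int_0^{a/h}\beta(s)e^{-z(a/h-s)}\,ds\,\nu(da)\Big],\\
V(z)&:=\frac E{1+E}\int e^{-z(1-a)/h}\,\nu(da).
\end{aligned}
$$

For an equilibrium and $\nu=w\,da/E$, formulas (4.1) and (3.3) give

$$
F(z)=\frac{1-\mathcal E(z/h)}{1+E},\qquad Y\le(1+E)V(1). \tag{5.5}
$$

*Step 3: a bound forced by stability.* We claim that for small $h$, depending only on $N$, every pair $(E,\nu)$ with $F\ne0$ on $\Re z>0$ has $V(1)\le\varepsilon_N$.

Otherwise take counterexamples with $h\to0$. Since $|V|\le1$ on $\Re z>0$, a subsequence converges there locally uniformly to some $V_\infty$ with $V_\infty(1)\ge\varepsilon_N$. The reflection of $F$ is

$$
G(z):=e^{-z/h}F(-z)=\frac{e^{-z/h}}{1+E}+\frac E{1+E}\int e^{-z(1-a)/h}\int_0^{a/h}\beta(s)e^{-zs}\,ds\,\nu(da).
$$

For $a\ge1/2$ the inner integral equals $\widehat\beta(z)$. The part $a<1/2$ is exponentially small. Hence $G\to\widehat\beta V_\infty\not\equiv0$ locally uniformly, and $G$ has zeros converging to each point of $Z$.

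The function $F$ is the transform of a positive measure on $[0,1/h]$ with an atom at $0$. By Lemma 4.8, $|G/F|\le1$ on $\Re z>0$. The Schwarz lemma and (5.4) give $\limsup|G(1)/F(1)|\le e^{-N\xi/10}$. Also $0<F(1)\le1$, because $\beta\le1$. Thus

$$
\widehat\beta_0(1)\,\varepsilon_N\le\widehat\beta(1)V_\infty(1)\le e^{-N\xi/10},
$$

contrary to the definition of $\varepsilon_N$. Fix $h$ as in the claim. By (5.5), for every $j$,

$$
\omega_0\le0\quad\Longrightarrow\quad Y\le\varepsilon_N(1+E). \tag{5.6}
$$

*Step 4: comparison with the maximum yield.* Let $\bar\beta:=\int\beta$. At the level $E=j/(4\bar\beta)$ we have $k=e^{ja-j/4}$ on $[1/2,1]$ and $k\le e^{j/2}$ on $[0,1/2]$. So $\nu_{E,1}\rightharpoonup\delta_1$ as $j\to\infty$, and $\bar Y\ge j/(8\bar\beta)$ for large $j$.

At every level, $k\ge1$ on $[0,h]$. Also $\pi\le he^j$, and $\pi=0$ on $[0,1-h]$. Hence (3.4) gives $y(E)\le Ee^{j-E\bar\beta}$. This verifies Assumption 3.3 and shows that $y(E)\le1/\bar\beta$ for $E\ge2j/\bar\beta$. Together with (5.6), every equilibrium with $\omega_0\le0$ satisfies

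$$
Y\le\max\big\{\varepsilon_N(1+2j/\bar\beta),\ 1/\bar\beta\big\}\le17\,\varepsilon_N\bar Y
$$

for large $j$. Choose $N$ with $17\varepsilon_N\le\varepsilon$. ∎

## 6 Conclusion

When crowding slows the growth of recruits, a stationary harvest also acts as a feedback controller, with gain of order $\log p$. Under abundant recruitment, the best stable yield is then determined by the zeros of the Laplace transform of the load profile. The cost of a recovery rate $\omega$ is at most the factor $1+e^{\omega t_\sharp}$, and this factor is sharp. With feedback through mortality alone, the cost of stability is unbounded.

The results have three limitations. First, stability is linear: we estimate neither basins of attraction nor the yield along oscillating solutions. Second, the lower bounds need large recruitment and large effort, with sizes that depend on the model, whereas the upper bounds hold under any effort cap. Third, problem (3.5) is solved in closed form only for the family of Proposition 4.9.

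It remains to determine the best stable yield at a fixed recruitment flux and effort cap, and to decide whether a universal fraction exists for vector-valued feedback.

## Appendix A. Approximation of zero-free load profiles

**Lemma A.1.** *Let $\omega\ge0$, and let $\nu=c\delta_0+kS\,da\in\mathcal P_E$ satisfy $\widehat\nu\ne0$ on $\Re\lambda>-\omega$. There are $w_n=kS_n$, with $S_n\in C^1[0,T]$ positive and nonincreasing, such that*

$$
w_n\,da\rightharpoonup\nu,\qquad w_n(T)\to0,\qquad\liminf_nw_n(0)>0,\qquad\widehat w_n\ne0\ \text{ on }H_\omega .
$$

*Proof.* The third property follows from the first, since $\int w_n\le Cw_n(0)$. Multiplying $k$ and $\nu$ by $e^{\omega a}$ and normalizing, we may assume $\omega=0$. It then suffices to obtain the first two properties together with

$$
\text{for every }\epsilon>0,\quad\widehat w_n\ne0\ \text{ on }\Re z\ge\epsilon\ \text{ for large }n. \tag{A.1}
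$$

Indeed, a diagonal sequence $e^{-a/i}w_{n_i}$ then has all the required properties.

*Step 1: representation.* Take $S$ right-continuous with $S(T)=0$. Put $m:=-k\,dS$ on $(0,T]$ and $v:=\dot k/k$. Then $m\ge0$ and $\int a\,dm<\infty$. Integration by parts gives, for $\Re z\geq0$,

$$
F(z):=z\widehat\nu(z)=\Psi(z)-\int(1-e^{-za})v\,d\nu,\qquad\Psi(z):=cz+\int(1-e^{-za})\,dm. \tag{A.2}
$$

*Step 2: if $c=0$, then $\inf_{\Re z\ge\epsilon}|F|>0$ for each $\epsilon>0$.* With $t=\Re z>0$,

$$
\Re F(z)\ge\Psi(t)-\int v\,d\nu-\int e^{-ta}|v|\,d\nu .
$$

The right side is bounded below. As $t\to\infty$, it tends to $m((0,T])-\int v\,d\nu=k(0)S(0+)\in(0,\infty]$. So $\Re F\ge\eta>0$ on some half-plane $\Re z\ge X$.

Suppose $F(z_n)\to0$ with $\epsilon\le\Re z_n\le X$. The translates $F(\cdot+i\Im z_n)$ take values in a fixed half-plane, so they form a normal family on $\Re z>0$. A subsequential limit has a zero, and its real part is at least $\eta$ on $\Re z\ge X$. Since the translates have no zeros, this contradicts Hurwitz's theorem.

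*Step 3: subordination.* For $n\ge2$, put

$$
\theta_n:=1-n^{-1/3},\qquad J_n(z):=\theta_n\frac{nz}{n+z}.
$$

Then $\Re J_n(z)\ge J_n(\Re z)$ for $\Re z\ge0$. Let $\sigma_s$ be the sum of a Poisson number, with mean $n\theta_ns$, of independent exponential variables with mean $1/n$. Then

$$
\mathbb Ee^{-z\sigma_s}=e^{-sJ_n(z)},\qquad\mathbb E\sigma_s=\theta_ns,\qquad\operatorname{Var}\sigma_s\le2s/n .
$$

Apart from its atom at $0$, the law of $\sigma_s$ has a density $q_{n,s}\le n^2s$ that is positive and continuous on $[0,\infty)$. Consequently,

$$
\Psi(J_n(z))=\int_0^\infty(1-e^{-za})q_n(a)\,da,\qquad q_n(a):=c\theta_nn^2e^{-na}+\int q_{n,s}(a)\,m(ds),
$$

where $q_n$ is positive, continuous and integrable. By Chebyshev's inequality,

$$
d_n:=\int_T^\infty q_n\,da\le cne^{-nT}+2T^{-2}n^{-1/3}\int s\,m(ds)\longrightarrow0 .
$$

Define

$$
m_n:=q_n\mathbf 1_{(0,T)}\,da+d_n\delta_T,\qquad S_n(a):=\int_{[a,T]}\frac{dm_n}k,\qquad w_n:=kS_n .
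$$

Then $S_n$ is $C^1$, positive and nonincreasing, and $w_n(T)=d_n\to0$. Put $\Psi_n(z):=\int(1-e^{-za})\,dm_n$. On $\Re z\ge0$,

$$
z\widehat w_n(z)=\Psi_n(z)-\int(1-e^{-za})vw_n\,da,\qquad|\Psi_n-\Psi\circ J_n|\le2d_n. \tag{A.3}
$$

*Step 4: convergence.* By (A.3), $\Psi_n\to\Psi$ locally uniformly on $\Re z>0$, and hence $\Psi_n'\to\Psi'$. These derivatives are the Laplace transforms of $a\,m_n$ and $c\delta_0+a\,m$, so $a\,m_n\rightharpoonup c\delta_0+a\,m$. For $\phi\in C[0,T]$,

$$
\int\phi w_n\,da=\int\Big[\frac1{sk(s)}\int_0^s\phi k\,da\Big]\,s\,m_n(ds).
$$

The bracket is continuous on $[0,T]$, with value $\phi(0)$ at $0$. Therefore $w_n\,da\rightharpoonup\nu$. If $c=0$, monotonicity gives $S_n\to S$ almost everywhere, and Scheffé's lemma gives $w_n\to kS$ in $L^1$.

*Step 5: proof of (A.1).* Suppose $\widehat w_n(z_n)=0$ with $\Re z_n\ge\epsilon$ along a subsequence. Since $\widehat w_n\to\widehat\nu$ locally uniformly, we must have $|z_n|\to\infty$. Then $\zeta_n:=J_n(z_n)$ satisfies $|\zeta_n|\to\infty$, and $\Re\zeta_n\ge\epsilon/2$ for large $n$. By (A.3),

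$$
\Psi(\zeta_n)=\int(1-e^{-z_na})vw_n\,da+o(1). \tag{A.4}
$$

If $c>0$, dominated convergence gives $\Psi(\zeta_n)/\zeta_n\to c$. The left side of (A.4) is then unbounded while the right side is bounded, which is impossible.

If $c=0$, the $L^1$ convergence and the Riemann–Lebesgue lemma show that the right side of (A.4) tends to $\int v\,d\nu$. So does $\int(1-e^{-\zeta_na})v\,d\nu$. By (A.2), $F(\zeta_n)\to0$, which contradicts Step 2. ∎
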